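# Anti-Specialized Hidden Units in Wide ReLU Networks: A Sharp Critical Width at High Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the orientation of hidden units in ReLU soft committee machines with $K$ hidden units and $N$ inputs. The student is drawn from the high-temperature Gibbs ensemble of a matching, orthonormal teacher. This model is known to have a specialized and an anti-specialized state, whose learning curves coincide if first $N\to\infty$ and then $K\to\infty$. We ask which orientations occur in equilibrium when $K$ and $N$ grow together. For every fixed scaled training set size $\alpha>2\pi$, with $K\to\infty$ and $K/N\to0$, we prove that there is a sharp threshold at $K\ln K=\Delta(\alpha)N$, and we give $\Delta$ in closed form. Below it, every unit is positively specialized with high probability. Above it, a diverging number of units are anti-specialized, although the generalization error is unchanged to leading order. At small fixed $K/N$ they form a positive fraction of the hidden layer. The proof uses no symmetry ansatz.

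**Keywords:** Neural Networks, Statistical Physics, Hidden Unit Specialization

## 1. Introduction

Student teacher scenarios make it possible to ask how a trained network represents its target, and not only how well it predicts [1, 2]. In layered networks the central phenomenon is specialization: beyond a critical number of examples, each hidden unit of the student associates with one unit of the teacher [3].

Oostwal, Straat and Biehl [4] found that rectified linear units (ReLU) can do this in two ways. Within a site-symmetric analysis at high temperature, they obtained one state in which all student vectors point along their teachers, and another in which all point against them. For $K\to\infty$ the two have the same generalization error. Their explanation is that reversing a ReLU changes its response by a linear function, which the other units can supply by tilting slightly.

This explanation applies to each unit separately, so it suggests $2^K$ nearly equivalent states. The aim of this work is to determine how the Gibbs measure is distributed over them. *How wide can the network be before some of its units point the wrong way in equilibrium?*

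Anti-aligned units have so far been studied mainly as obstacles to training. Safran and Shamir [5] established spurious local minima of the population loss. Arjevani and Field [6] derived large-$K$ expansions for several families of them, including those with one and with all units reversed. Huang, Loureiro and Sarao Mannelli [7] use a block ansatz to order such minima by the number of reversed units. Overlaps of both signs also appear in the learning dynamics at extensive width [8]. The equilibrium theory has been extended to other activations [9], to finite temperature and larger widths in the annealed approximation [10], and to Bayes-optimal learning at extensive width by the replica method [11]. To our knowledge, none of these works determines the equilibrium number of reversed units.

We determine it, to exponential accuracy, in the model of [4], for fixed $\alpha>2\pi$, large $K$ and small $K/N$. Reversing one unit reduces the Gibbs weight by a factor $\exp[-(\Delta(\alpha)+o(1))N/K]$, and there are $K$ units to choose from. Reversed units therefore appear at $K\ln K=\Delta(\alpha)N$.

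At this width there are about $N^2/\ln^2N$ order parameters. Their fluctuations contribute far more to the logarithm of the partition function than the term of order $\ln N$ that we need, so a saddle-point evaluation does not settle the question. Most of the proof serves to control these fluctuations.

Section 2 defines the model. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Model and Analysis

### 2.1 Network architecture and student teacher scenario

Student and teacher compute

$$\sigma(\boldsymbol\xi)=\frac1{\sqrt K}\sum_{i=1}^K g(\mathbf w_i\cdot\boldsymbol\xi),\qquad \sigma^*(\boldsymbol\xi)=\frac1{\sqrt K}\sum_{j=1}^K g(\mathbf w_j^*\cdot\boldsymbol\xi),$$

where $g(x)=\max\{0,x\}$ and $\boldsymbol\xi$ is standard Gaussian in $\mathbb R^N$. All weight vectors have unit length, and the $\mathbf w^*_j$ are orthonormal.

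### 2.2 Generalization error and order parameters

Let $R_{ij}=\mathbf w_i\cdot\mathbf w_j^*$, $Q_{ij}=\mathbf w_i\cdot\mathbf w_j$ and $\epsilon_g=\frac12\langle(\sigma-\sigma^*)^2\rangle$. We write $R_i$ for the $i$-th row of $R$ and $e_1,\dots,e_K$ for the standard basis of $\mathbb R^K$. For $\alpha>0$ put $a=\alpha/2\pi$ and

$$\Psi(q)=a\left(\sqrt{1-q^2}+q\arcsin q-1\right)=a\left(\frac{q^2}{2}+\frac{q^4}{24}+\cdots\right).$$

This function is even and has nonnegative Taylor coefficients. The known expression for $\epsilon_g$ [4] can be written as

$$\alpha K\epsilon_g=\frac\alpha8\Big|\sum_i\mathbf w_i-\sum_j\mathbf w_j^*\Big|^2+U+K\Psi(1),\qquad U=\frac12\sum_{i\ne j}\Psi(Q_{ij})-\sum_{i,j}\Psi(R_{ij}).\tag{1}$$

Only the first term changes when student vectors are reversed.

A student unit is called *anti-specialized* if its teacher overlap of largest modulus is negative. The number of such units is denoted by $K_-$.

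### 2.3 Thermal equilibrium at high temperature

Consider training on $P$ examples at inverse temperature $\beta$. The limit $\beta\to0$ at fixed $N$, $K$ and $\alpha=\beta P/(KN)$ gives the ensemble [2, 4]

$$d\mu\propto\exp(-\alpha KN\epsilon_g)\prod_i d\mathbf w_i,\tag{2}$$

where $d\mathbf w_i$ is the uniform measure on the sphere. All our results concern (2).

The free energy of a single unit with teacher overlap $q$ is

$$f(q)=-\Psi(q)-\tfrac12\ln(1-q^2).$$

The function $(1-q^2)\arcsin(q)/q$ decreases from 1 to 0 on $(0,1)$. Hence, for $\alpha>2\pi$, $f$ has a unique minimizer $r=r(\alpha)>0$ in $[0,1)$, given by

$$\frac{\alpha}{2\pi}\arcsin r=\frac r{1-r^2}.\tag{3}$$

The values $\pm r$ are the two branches found in [4] for $K\to\infty$.

## 3. Results and Discussion

### 3.1 The number of anti-specialized units

Define

$$\Delta_0(\alpha)=\frac\alpha\pi(\arcsin r-r),\qquad \Delta(\alpha)=\Delta_0(\alpha)\left(1+\frac{r^2}{\arcsin r}\right).\tag{4}$$

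**Theorem 1.** *Fix $\alpha>2\pi$ and $0<\delta<\min\{\Delta,r/10\}$. There are $K_0,\gamma_0,c>0$ such that the following holds whenever $K_0\le K\le\gamma_0N$. Put*

$$M_\pm=K\exp\left[-(\Delta\mp\delta)N/K\right].$$

*With $\mu$-probability at least $1-\exp[-c(1+M_-)N/K]$:*

*(a) there are a permutation $\pi$ and signs $s_i$ with $|R_i-s_i\,r\,e_{\pi(i)}|\le\delta$ for every $i$;*

*(b) $\epsilon_g$ is within $\delta$ of $\frac14-\frac1{2\pi}\big(\sqrt{1-r^2}+r\arcsin r\big)$;*

*(c) $\lfloor M_-\rfloor\le K_-\le M_+$.*

Since $\delta$ can be taken arbitrarily small, the critical width follows at once.

**Corollary.** *Fix $\alpha>2\pi$, and let $K\to\infty$ with $K\ln K/N\to x\in[0,\infty)$.*

- *If $x<\Delta(\alpha)$, then $\mu(K_-=0)\to1$.*
- *If $x>\Delta(\alpha)$, then $\ln K_-/\ln K\to1-\Delta(\alpha)/x$ in probability.*

Theorem 1 also covers a fixed ratio $\gamma=K/N\le\gamma_0$. With probability tending to one, the fraction $K_-/K$ then lies between $e^{-(\Delta+2\delta)/\gamma}$ and $e^{-(\Delta-\delta)/\gamma}$. The equilibrium of such a network is neither of the two site-symmetric states.

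### 3.2 The fully anti-specialized state re-visited

The free energies $-N^{-1}\ln Z$ of the two states of [4] agree at order $K$. They differ at order one.

**Theorem 2.** *Fix $\alpha>2\pi$ and $0<\delta\le r/10$. Let $\mathcal A$ be the event that, for some permutation $\pi$, $|R_i+re_{\pi(i)}|\le\delta$ for all $i$. If $K\to\infty$ and $K/N\to0$, then*

$$N^{-1}\ln\mu(\mathcal A)\to-\Delta_0(\alpha).$$

An isolated reversal thus costs more, by the factor $1+r^2/\arcsin r$, than the cost per unit of reversing the whole layer.

### 3.3 Size and origin of the constant

For $\alpha=7,\,10,\,20$, Eqs. (3) and (4) give $\Delta\approx0.022,\ 0.29,\ 1.9$. Close to the specialization transition,

$$\Delta\sim\tfrac13\left[\tfrac65\left(\tfrac{\alpha}{2\pi}-1\right)\right]^{3/2}.$$

For $\alpha\to\infty$ we find $\Delta/\alpha\to\frac12-\frac2{\pi^2}$ and $\Delta_0/\alpha\to\frac12-\frac1\pi$. These are the leading coefficients obtained in [6] for the loss of the minima with one and with all units reversed, which is an independent check on (4).

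The two terms of $\Delta$ have different origins. The first term of (1) pins the sum of the student vectors. When one unit is reversed, all the others must tilt by about $2r/K$ towards its teacher, which is the compensation described in [4]. This accounts for $\Delta_0$. The tilt in turn correlates them with the reversed unit. That unit responds with a small rotation of its own, and the optimal compromise gives the second term.

### 3.4 Practical relevance

By Theorem 1(b), the threshold is invisible in the leading-order learning curve. It concerns the recovery of the weights. In particular, a reversed unit in a wide network is not by itself evidence that stochastic training has failed to equilibrate. Above the critical width, an exact sampler of (2) produces such units too.

## 4. Conclusion and Outlook

For $\alpha>2\pi$ and large $K$ up to a small multiple of $N$, every unit of the high-temperature ReLU committee machine finds the axis of a distinct teacher unit. All of them also find the correct orientation only up to $K\approx\Delta(\alpha)N/\ln N$.

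The analysis has several limitations. The constants $K_0$ and $\gamma_0$ are not explicit, and we do not resolve the critical window or the joint limit $\alpha\downarrow2\pi$. Finite training temperatures, correlated teachers and equilibration times are not treated. GELU and swish units also change by a linear function under reversal, and it would be natural to seek the corresponding threshold for them.

## Appendix A. Mathematical Details

### A.1 Conventions and the density of the order parameters

The symbol $o(1)$ and the word "eventually" refer to $K\to\infty$, $K/N\to0$. Estimates are uniform in the configuration and the signs. Constants $c,C>0$ depend only on $\alpha$, locally uniformly. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We use three standard facts.

- **(W)** For $d\ge K$, the map $Z\mapsto\Sigma=ZZ^\top$ sends Lebesgue measure on $\mathbb R^{K\times d}$ to a multiple of $(\det\Sigma)^{(d-K-1)/2}d\Sigma$ on positive definite matrices [12].
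- **(P)** Marginals of log-concave functions are log-concave [13].
- **(G)** If $V(x)-b|x|^2$ is convex, then under the probability density proportional to $e^{-V}$ a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-bt^2}$ [14].

Let

$$G=\begin{pmatrix}Q&R\\R^\top&I\end{pmatrix},\qquad\Sigma=Q-RR^\top,\qquad n=N-2K-1.$$

By (W), the uniform measure on the spheres induces a density proportional to $(\det G)^{n/2}$ for the free entries of $G\succ0$. From now on we write $\alpha$ for $\alpha N/n$, so that the exponent in (2) is $-\alpha Kn\epsilon_g$. This changes $r$, $\Delta_0$ and $\Delta$ by $o(1)$.

Put $v=1-r^2$ and $\lambda=1/v-a$. By (3), $\lambda>0$ and

$$\Delta_0=2\lambda r,\qquad\Delta=2\lambda r(1+avr),\qquad f''(r)-\lambda=\frac{2r^2}{v^2}-a(v^{-1/2}-1)>0.\tag{A.1}$$

The last inequality uses $a<1/v$ and $v^{-1/2}-1\le r^2/v$.

Let $G_0$ be the matrix with $Q=I$ and $R=rI$. Let $\mathcal X$ be the space of symmetric $2K\times2K$ matrices with zero diagonal and zero teacher block, and let $\mathcal B_\varrho=\{X\in\mathcal X:\|X\|\le\varrho\}$. Define

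$$\Phi(G)=U(G)-\tfrac12\ln\det G-Kf(r),\qquad F_0(X)=\Phi(G_0+X).$$

Then $F_0(0)=0$.

### A.2 Sign sectors and rescaling of the mean weight vector

Call the points $\pm re_j$ *wells*. We write $G\in\mathcal K_\rho$ if the following holds: whenever a row $R_i$ is within $\rho$ of a well $\pm re_j$ other than $re_i$, the row $R_j$ is within $r/5-\rho$ of $re_j$.

Every configuration can be brought into $\mathcal K_{r/10}$ by permuting and reversing students. Indeed, for each $j$ that has a row within $r/10$ of $\pm re_j$, choose one such row, orient it positively and give it the label $j$. Moving each row of a member of $\mathcal K_{r/10}$ by at most $r/20$ gives a member of $\mathcal K_{r/20}$.

Let $s\in\{\pm1\}^K$ record the reversals, and let $p$ be its fraction of minus signs. From here on $\mathbf w_i$ and $G$ refer to the relabelled, reoriented vectors. Set

$$u=s/\sqrt K,\qquad o=(1,\dots,1)/\sqrt K,\qquad\mathbf m=\sum_iu_i\mathbf w_i,\qquad\mathbf m^*=\sum_jo_j\mathbf w_j^*.$$

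Up to a constant, the weight in sector $s$ is

$$\exp\left(-n\left[\Phi(G)+\tfrac{\alpha K}8|\mathbf m-\mathbf m^*|^2\right]\right)dG.\tag{A.2}$$

The second term makes $G$ nearly singular, which we remove by a change of variables. Let $\kappa_0^2=4/(\alpha vK)$, let $\kappa_0\le\kappa\le K^{-1/4}$, and put $B=I-(1-\kappa)uu^\top$. Define $\tilde{\mathbf w}_i$ and $\mathbf h$ by

$$\mathbf w_i=\sum_jB_{ij}\tilde{\mathbf w}_j+(1-\kappa r)u_i\mathbf m^*,\qquad\mathbf h=\sum_iu_i\tilde{\mathbf w}_i-r\mathbf m^*.$$

Then $\mathbf m-\mathbf m^*=\kappa\mathbf h$. Overlaps of the $\tilde{\mathbf w}_i$ carry a tilde. We have $G=A\tilde GA^\top$, where

$$A=I+\binom u0\binom{-(1-\kappa)u}{(1-\kappa r)o}^{\!\top},\qquad\det A=\kappa.$$

Write $\tilde G=G_0+X+D$, with $X\in\mathcal X$ and $D$ diagonal in the student block. The conditions $Q_{ii}=1$ form a linear system for $D$. Its matrix is the entrywise square $B\circ B$, which is within $C\|u\|_\infty^2$ of the identity as an operator on $\ell_1$ and on $\ell_\infty$. Hence $D$, $\tilde G$, $G$ and $|\mathbf h|^2$ are affine functions of $X$. The rank-one form of $A-I$ gives, for both $H=D$ and $H=G-G_0-X$,

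$$\|H\|_*\le C(1+\|X\|),\qquad\max_{i,j}|H_{ij}|\le C\|u\|_\infty(1+\|X\|).\tag{A.3}$$

These definitions and bounds apply to every unit vector $u$ with $\|u\|_\infty$ small. For such $u$ define

$$F(X,u)=U(G)-\tfrac12\ln\det\tilde G-Kf(r)+\frac{|\mathbf h|^2}{2v}=\Phi(G)+\ln\kappa+\frac{|\mathbf h|^2}{2v}.$$

With the student diagonal left free, $\tilde G\mapsto G$ has Jacobian $\kappa^{2K+1}$. Imposing $Q_{ii}=1$ divides it by $\det(B\circ B)$. For $\kappa=2^j\kappa_0$, the weight (A.2) therefore equals

$$J_\kappa\exp\left(-nF(X,u)-n(4^j-1)\frac{|\mathbf h|^2}{2v}\right)dX,\qquad J_\kappa=\frac{\kappa^N}{\det(B\circ B)}.\tag{A.4}$$

For $u=s/\sqrt K$, the determinant lies in $[c,C]$ and does not depend on $s$.

Finally, let $\Pi_u=I-uu^\top$, $Y=\tilde R-rI$, $\ell=\tilde R^\top u-ro$ and $\zeta=u^\top\tilde\Sigma u$. Then

$$\begin{gathered}R-rI=\Pi_uY+u(o-ru+\kappa\ell)^\top,\qquad\Sigma=B\tilde\Sigma B,\\ \Pi_uQ\Pi_u=\Pi_u\tilde Q\Pi_u,\qquad|\mathbf h|^2=|\ell|^2+\zeta.\end{gathered}\tag{A.5}$$

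Put $\psi(q)=q^2/(2v)-\Psi(q)$ and $\omega(x)=\frac12(x-1-\ln x)$. Since $\operatorname{tr}\tilde\Sigma=K-\|R\|_F^2+(1-\kappa^2)\zeta$, we have the identity

$$F=\sum_{i,j}\psi(R_{ij})-K\psi(r)+\frac12\sum_{i\neq j}\Psi(Q_{ij})+\operatorname{tr}\omega(\tilde\Sigma/v)+\frac{|\ell|^2+\kappa^2\zeta}{2v}.\tag{A.6}$$

Here $\psi'(0)=\psi'(r)=0$ and $\psi''(0)=\lambda$.

At the *base point* $X=0$, $u=o$, $\kappa=\kappa_0$, one has

$$R=rI+(1-r)oo^\top,\qquad\ell=0,\qquad\|Q-I\|_F+\|\tilde\Sigma-vI\|_F=O(1/K).\tag{A.7}$$

Thus $F(0,o)=f_*+o(1)$, where $f_*=\lambda(1-r)^2/2$.

### A.3 A global lower bound

**Lemma 1.** *Let $G\succ0$ belong to $\mathcal K_{r/20}$.*

*(a) $\Phi(G)\ge c\|G-G_0\|_F^2$.*

*(b) For every $\vartheta>0$ there is $c_\vartheta>0$ such that, if $u=s/\sqrt K$ and $|\mathbf h|\le5$,*

$$F(X,u)\ge f_*+(\Delta_0-\vartheta)p+c_\vartheta\|X\|_F^2-o(1).$$

*Proof.* Let $\Omega$ be the correlation matrix of $\Sigma$. Since $\operatorname{tr}\Omega=K$,

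$$\Phi=\sum_i\phi(R_i)+\frac12\sum_{i\ne j}\Psi(Q_{ij})+\operatorname{tr}\omega(\Omega),$$

where

$$\phi(z)=[f(|z|)-f(r)]+\Big[\Psi(|z|)-\sum_j\Psi(z_j)\Big].$$

The first bracket is at least $c(|z|-r)^2$. By the Taylor series of $\Psi$, the second is at least $\frac a{24}|z|^2(|z|^2-\|z\|_\infty^2)$. So $\phi(z)$ is at least $c$ times the squared distance from $z$ to the wells. Taylor expansion, (A.1) and $\phi\ge0$ also give

$$\phi(re_i+z)\ge\tfrac\lambda2|z|^2-C|z|^3.$$

*Duplicates.* Call row $i$ a duplicate if it is within $r/20$ of a well other than $re_i$. Group the duplicates at $\pm re_j$ together with row $j$. If there are $d$ duplicates, these groups contain at least $d/2$ disjoint pairs $(i,k)$. Each pair has $|R_i\cdot R_k|\ge r^2/2$, and so $|Q_{ik}|\ge r^2/4$ or $|\Omega_{ik}|\ge r^2/4$.

Let $\nu\le1$ be the least eigenvalue of $\Omega$. The function $\omega_+(x)=\omega(\max\{x,1\})$ is convex and nonnegative. Jensen's inequality in the orthonormal vectors $(e_i\pm e_k)/\sqrt2$ gives

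$$\operatorname{tr}\omega(\Omega)\ge\omega(\nu)+\operatorname{tr}\omega_+(\Omega)\ge\omega(\nu)+\sum_{\rm pairs}\omega(1+|\Omega_{ik}|).$$

Each duplicate thus costs at least a constant. With $z_i=R_i-re_i$, we obtain

$$\Phi\ge\sum_i\max\left\{c|z_i|^2,\ \tfrac\lambda2|z_i|^2-C|z_i|^3\right\}+\frac a8\|Q-I\|_F^2+\omega(\nu).\tag{A.8}$$

This proves (a).

*The row terms.* Let $b=\sum_iu_iz_i=o-ru+\kappa\ell$. Eventually the $i$-th maximum in (A.8) is at least

$$\lambda u_i\,b\cdot z_i-\tfrac\lambda2u_i^2|b|^2+c|z_i-u_ib|^2-CK^{-3/2}.$$

If $|z_i|$ is below a small constant, this follows by completing the square in the second entry of the maximum. Otherwise it follows from the first entry, because $|u_ib|\le3/\sqrt K$. Now $|o-ru|^2=(1-r)^2+4rp$. Summing over $i$, the row terms contribute at least

$$f_*+\Delta_0p+c\|\Pi_uY\|_F^2-o(1).\tag{A.9}$$

*The least eigenvalue.* Put

$$b'=\frac{\Pi_u\tilde\Sigma u}{1+\|\tilde\Sigma\|},\qquad\chi=\frac{|\Pi_u\tilde\Sigma u|^2}{1+\|\tilde\Sigma\|},\qquad x=u-\kappa b'.$$

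Then $|b'|\le1$ and

$$0<x^\top\Sigma x=\kappa^2(u-b')^\top\tilde\Sigma(u-b')\le\kappa^2(\zeta-\chi).$$

Suppose first that $\|G-G_0\|_F^2\le\sqrt K$. Then $\sum_ix_i^2\Sigma_{ii}=v+o(1)$, so $\nu\le\kappa^2(\zeta-\chi)/(v+o(1))$. It follows that

$$\omega(\nu)+\ln\kappa+\frac\zeta{2v}\ge\omega\left(\frac{\zeta-\chi}v\right)+\frac\chi{2v}-o(1).$$

As $0\le\chi<\zeta\le25$, this combines with (A.8) and (A.9) to give

$$F\ge f_*+\Delta_0p+c\mathcal N-o(1),\tag{A.10}$$

where

$$\mathcal N=\|\Pi_uY\|_F^2+\|Q-I\|_F^2+|\ell|^2+\chi+(\zeta-\chi-v)^2.$$

If instead $\|G-G_0\|_F^2>\sqrt K$, then (A.10) follows from (a), since $|\ln\kappa|\le C\ln K$ and $\mathcal N\le\|G-G_0\|_F^2+C$.

*Comparison with $X$.* It remains to show $\|X\|_F^2\le C(\mathcal N+p)$. The identity $Y^\top u=\ell+r(o-u)$ gives $\|Y\|_F^2\le C(\mathcal N+p)$. By (A.5), the only part of $\tilde Q-I$ still to be bounded is

$$(\tilde Q-I)u=(\zeta-v)u+\Pi_u\tilde\Sigma u+Y\tilde R^\top u+rY^\top u.$$

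Here $|\tilde R^\top u|\le6$ and $(\zeta-v)^2\le C\mathcal N$. Also $\|\tilde\Sigma\|\le\zeta+\|Q\|$, so $|\Pi_u\tilde\Sigma u|^2\le C\mathcal N$. This proves the bound. Using it on a sufficiently small fraction of $c\mathcal N$ in (A.10) yields (b). ∎

In particular, $\nabla F_0(0)=0$.

### A.4 Regularity in operator norm

For $y\perp o$, let $u(y)=\sqrt{1-y^\top y}\;o+y$.

**Lemma 2.** *There is $\varepsilon_0>0$ such that eventually the following holds on $\mathcal B_{\varepsilon_0}$.*

*(a) For all $L\in\mathcal X$,*

$$|\nabla F_0(E)[L]|\le C\|E\|\|L\|_*,\qquad\big|(\nabla^2F_0(E)-\nabla^2F_0(0))[L,L]\big|\le C\|E\|\|L\|_F^2.$$

*(b) For $u=s/\sqrt K$, the first three derivatives of $\Gamma(X,u)=F(X,u)-F_0(X)$ in $X$ are bounded by $C$ with respect to the operator norm. The same holds for $\Gamma(X,u(y))$ jointly in $(X,y)$, for $|y|\le\varepsilon_0$ and the norm $\|X\|+|y|$.*

*Proof.* Allow $X$ and $y$ to be complex, in balls of small fixed radius. The bounds (A.3) remain valid. On the segment from $G_0+X$ to $G$, the matrices have bounded operator norm, and their off-diagonal entries have modulus at most $(1+r)/2$.

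On that disc, $\Psi'(q)=aq+O(|q|^2)$. A matrix with entries $O(|G_{ij}|^2)$ has bounded absolute row and column sums. Hence $\nabla U$ has bounded operator norm on the segment. Inverses are bounded on the segment from $G_0+X$ to $\tilde G$, because $G_0\succeq(1-r)I$. Together with (A.3), this gives

$$|\Gamma|\le C,\qquad|\nabla F_0[L]|\le C\|L\|_*,\qquad|\nabla^2F_0[L,L]|\le C\|L\|_F^2$$

throughout the complex balls. These functions are holomorphic, so Cauchy's estimates prove both claims on smaller balls. ∎

### A.5 A convex minorant

Comparison with a convexified Hamiltonian is a known device in random matrix theory, see for example [15]. We use the following construction. Fix $0<\vartheta<\Delta_0$. Let $c_1$ be half the smaller of the constants $c$ and $c_\vartheta$ in Lemma 1. For small $\varepsilon>0$, put $\tau=\varepsilon^{1/4}$ and

$$\hat F(X)=\sup_{E\in\mathcal B_\varepsilon}\left\{F_0(E)+\nabla F_0(E)[X-E]+c_1\|X-E\|_F^2\right\}.$$

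The function $\hat F-c_1\|\cdot\|_F^2$ is convex on all of $\mathcal X$.

**Lemma 3.** *For every sufficiently small $\varepsilon$, eventually:*

*(a) $F_0(X)\ge\hat F(X)$ if $G_0+X\succ0$ belongs to $\mathcal K_{r/10}$, with equality on $\mathcal B_\varepsilon$.*

*(b) If $u=s/\sqrt K$, $G\succ0$ belongs to $\mathcal K_{r/10}$ and $|\mathbf h|\le4$, then*

$$F(X,u)\ge f_*+(\Delta_0-\vartheta)p+\hat F(X)-C\tau-o(1).$$

*Proof.* We prove (b) and suppress $u$. Take $E\in\mathcal B_\varepsilon$, and set $L=X-E$ and $L'=(1-\tau)L$. At the point $E+tL$, affinity gives $\tilde G\succeq c(1-t)I$ and $|G_{ij}|\le1-c(1-t)$ for $i\ne j$.

The only nonconvex term of $F$ is $-\sum\Psi(R_{ij})$, and $\Psi''(q)=a(1-q^2)^{-1/2}$. Therefore

$$\nabla^2F(E+tL)[L,L]\ge-C(1-t)^{-1/2}\|L\|_F^2.$$

Passing from $E+tL$ to $tL$ changes $G$ and $\tilde G$ by $O(\varepsilon)$ in operator norm. For $t\le1-\tau$ this preserves positive definiteness. It changes the Hessian by at most $C\varepsilon\tau^{-3}\|L\|_F^2=C\tau\|L\|_F^2$. Since $0\le(1-t)-(1-\tau-t)_+\le\tau$, Taylor's formula gives

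$$\begin{aligned}F(X)-F(E)-\nabla F(E)[L]&=\int_0^1(1-t)\nabla^2F(E+tL)[L,L]\,dt\\&\ge\int_0^{1-\tau}(1-\tau-t)\nabla^2F(tL)[L,L]\,dt-C\tau\|L\|_F^2\\&=F(L')-F(0)-\nabla F(0)[L']-C\tau\|L\|_F^2.\end{aligned}$$

By Lemma 2(b),

$$F(E)-F(0)=F_0(E)+O(\varepsilon),\qquad\nabla F(E)[L]-\nabla F(0)[L']=\nabla F_0(E)[L]+O(\tau\|L\|).$$

Between $X$ and $L'$, each row of $R$ and the value of $|\mathbf h|^2$ change by $O(\tau)$. So Lemma 1(b) applies at $L'$. For small $\tau$, its quadratic term absorbs the errors that depend on $L$, up to $C\tau$, and leaves $c_1\|L\|_F^2$. Taking the supremum over $E$ proves (b).

The same argument for $F_0$, with Lemma 1(a), has no additive errors and proves the inequality in (a). The choice $E=X$ gives equality on $\mathcal B_\varepsilon$. ∎

**Lemma 4.** *Let $\hat\mu$ have density proportional to $e^{-n\hat F}$ on $\mathcal X$. For every fixed $\varrho>0$, eventually*

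$$\hat\mu(\|X\|>\varrho)\le e^{-c_1n\varrho^2/20}.$$

*Proof.* Let $\bar X$ be the mean. Applying (G) to $\pm z^\top Xz$, with $z$ in a $1/4$-net of the unit sphere, gives

$$\hat\mu(\|X-\bar X\|>t)\le2\cdot9^{2K}e^{-c_1nt^2/4}.\tag{A.11}$$

It suffices to show $\|\bar X\|=o(1)$.

The minimum of $\hat F$ is at 0, so $\nabla\hat F(X)[X]\ge2c_1\|X\|_F^2$ almost everywhere. Integration by parts then gives $\|\bar X\|_F^2\le\mathbb E\|X\|_F^2\le CK^2/n$.

The mean is invariant under simultaneous permutations of students and teachers. It is thus an orthogonal sum $X_1+X_2$. In $X_1$ the $R$-block is a multiple of $I$ and the $Q$-block vanishes. In $X_2$ both blocks are multiples of $oo^\top-I/K$. Consequently $\|X_1\|\le C\sqrt{K/n}$ and $\|X_2\|_*\le C\|X_2\|_F$.

Fix $0<t\le\varepsilon$. By (A.11), eventually $\hat\mu(X_2+\mathcal B_t)\ge1/2$. For $E\in\mathcal B_t$, the definition of $\hat F$ and Lemmas 2(a) and 3(a) give

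$$\hat F(E+X_2)\ge\hat F(E)-Ct\|X_2\|_F+c_1\|X_2\|_F^2.$$

Integrating over $\mathcal B_t$ yields $c_1\|X_2\|_F^2-Ct\|X_2\|_F\le(\ln2)/n$. As $t$ is arbitrary, $\|X_2\|_F=o(1)$. ∎

### A.6 Localization of the Gibbs measure

Take $\kappa=\kappa_0$ and fix small $\varrho,p_0>0$. If $X\in\mathcal B_{2\varrho}$, then $|R_i-re_i|\le2\varrho+o(1)$ for all $i$. These regions are therefore disjoint for different permutations and signs. Let $\mathcal G$ be the union of the regions $X\in\mathcal B_\varrho$ over all permutations and all $s$ with $p\le p_0$.

**Lemma 5.** *Eventually $\mu(\mathcal G^c)\le e^{-c'N}$, with $c'=c'(\alpha,\varrho,p_0)>0$.*

*Proof.* On $\mathcal B_\varepsilon$, Lemmas 2(b) and 3(a) give $F(X,o)\le f_*+\hat F(X)+C\varepsilon+o(1)$. By Lemma 4, the total partition function is at least

$$K!\,J_{\kappa_0}\,e^{-n(f_*+C\varepsilon+o(1))}\int e^{-n\hat F}dX.\tag{A.12}$$

Fix $s$ and divide $\mathcal K_{r/10}$ into shells. Shell 0 is $|\mathbf m-\mathbf m^*|\le4\kappa_0$. For $j\ge1$ with $\kappa=2^j\kappa_0\le K^{-1/4}$, shell $j$ is $2\kappa<|\mathbf m-\mathbf m^*|\le4\kappa$.

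On shell $j$ we use (A.4) with this $\kappa$, so that $|\mathbf h|\le4$. For $j\ge1$, the extra factor relative to shell 0 is at most $C2^{jN}e^{-2n(4^j-1)}\le e^{-jn}$. By Lemma 3(b) and (A.12), the part of shell $j$ with $X\in\mathcal S$, summed over permutations, has probability at most

$$\exp\left(-n\left[(\Delta_0-\vartheta)p+j-C\tau-o(1)\right]\right)\hat\mu(\mathcal S).\tag{A.13}$$

Outside all shells, $|\mathbf m-\mathbf m^*|\ge K^{-1/4}$. There we apply Lemma 3(a) directly to (A.2). Since $J_{\kappa_0}\ge e^{-CN\ln K}$, this region has probability at most $e^{-cn\sqrt K}$.

Take $\vartheta=\Delta_0/2$ and sum over the shells and the $2^K=e^{o(n)}$ sign vectors. Lemma 4 gives

$$\mu(\mathcal G^c)\le e^{n(C\tau+o(1))}\left(e^{-c_1n\varrho^2/20}+e^{-n\Delta_0p_0/2}+e^{-n}\right).$$

Neither $c_1$ nor $C$ depends on $\varepsilon$, so a sufficiently small $\varepsilon$ proves the claim. ∎

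### A.7 The cost of reversing a few units

Keep $\kappa=\kappa_0$, and write

$$Z_s(\varrho)=\int_{\mathcal B_\varrho}e^{-nF(X,s/\sqrt K)}dX.$$

Let $Z_+$ denote this quantity when all signs are positive.

**Lemma 6.** *Let $\delta'>0$ and $q_\pm=e^{-(\Delta\mp\delta')N/K}$. For every sufficiently small $\varrho$ there is $p_0>0$ such that, eventually, every $s$ with $k\le p_0K$ minus signs satisfies*

$$Z_s(\varrho)\le q_+^kZ_+(\varrho),\qquad Z_s(2\varrho)\ge q_-^kZ_+(\varrho).$$

*Proof. The Hessian.* We compute the second-order Taylor term of $F(X,u(y))$ at the base point from (A.6). Let $T$ be the $Q$-block of $X$, recall that $Y$ is its $R$-block, and put $\Pi=\Pi_o$. Terms carrying a factor $\kappa$ contribute $o(1)$ to the Hessian.

The first variations of $D$ and of $\operatorname{diag}(R-\tilde R)$ have norm $O(K^{-1/2})(\|X\|_F+|y|)$. This is because they arise from diagonals of rank-one matrices with one factor proportional to $o$. Up to errors of the same order, the other first variations are

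$$\dot\ell=Y^\top o+ry,\qquad\dot{\tilde\Sigma}=T-r(Y+Y^\top),\qquad\dot Q=\Pi T\Pi+xo^\top+ox^\top,$$

where $x=\Pi Yo-ry$. Second variations are bounded in Frobenius norm. By (A.7), the gradients of the terms of (A.6) in $Q$, $\tilde\Sigma$ and $\ell$ are $o(1)$, so for these terms only the first variations matter.

The term in $R$ equals

$$\tfrac\lambda2\|R-rI\|_F^2+\tfrac12(\psi''(r)-\lambda)\sum_i(R_{ii}-r)^2$$

plus entrywise remainders of third order. These remainders contribute $o(1)$ to the Hessian, since the entries of $R-rI$ are $O(1/K)$ at the base point. By (A.5),

$$\|R-rI\|_F^2=\|\Pi_uY\|_F^2+|o-ru+\kappa\ell|^2,$$

and $|o-ru(y)|^2=(1-r)^2+r|y|^2+O(|y|^4)$.

Finally, $\dot{\tilde\Sigma}_{ii}=-2rY_{ii}$ and $\psi''(r)+2r^2/v^2=f''(r)$. Up to $o(1)(\|X\|_F^2+|y|^2)$, the second-order term is therefore

$$\begin{aligned}\mathcal Q(X,y)={}&\frac{\lambda r}2|y|^2+\frac\lambda2\|\Pi Y\|_F^2+\frac a2|\Pi Yo-ry|^2+\frac1{2v}|Y^\top o+ry|^2\\&+\frac a4\|\Pi T\Pi\|_F^2+\frac1{4v^2}\sum_{i\ne j}(T_{ij}-rY_{ij}-rY_{ji})^2+\frac{f''(r)-\lambda}2\sum_iY_{ii}^2.\end{aligned}$$

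All terms are nonnegative by (A.1), and $\mathcal Q\ge c(\|X\|_F^2+|y|^2)$. Keep the first three, use $\|\Pi Y\|_F\ge|\Pi Yo|$, and minimize over $\Pi Yo$. Since $a+\lambda=1/v$,

$$\mathcal Q(X,y)\ge\frac{\lambda r}2(1+avr)|y|^2=\frac\Delta4|y|^2.\tag{A.14}$$

Let $X(y)$ be given by $Y=avr\,yo^\top-r\,oy^\top$, with $T$ the off-diagonal part of $r(Y+Y^\top)$. This map is linear and equivariant under permutations. It attains (A.14) up to $O(|y|^2/K)$.

Choose $\varrho'\le\varrho$ so that $\|X(y)\|\le\varrho$ whenever $|y|\le\varrho'$. By Lemma 2, on $\mathcal B_{2\varrho}\times\{|y|\le\varrho'\}$ half the Hessian of $F$ lies between $(1-\eta)\mathcal Q$ and $(1+\eta)\mathcal Q$, with $\eta=C\varrho+o(1)$.

*Upper bound.* By (A.14), the function $F(X,u(y))-(1-\eta)\Delta|y|^2/4$ is jointly convex on that set. By (P),

$$y\mapsto-\frac1n\ln\int_{\mathcal B_\varrho}e^{-nF(X,u(y))}dX-(1-\eta)\frac\Delta4|y|^2$$

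is convex. It is also invariant under permutations of the coordinates. The permutations of any $y\perp o$ average to zero, so its minimum is at $y=0$.

*Lower bound.* For $X\in\mathcal B_\varrho$, Taylor's formula gives

$$F(X+X(y),u(y))\le F(X,o)+\Lambda_X(y)+(1+\eta+o(1))\frac\Delta4|y|^2,$$

where $\Lambda_X$ is linear. Average over $X\in\mathcal B_\varrho$ with weight $e^{-nF(X,o)}$. The mean of $\Lambda_X$ is a permutation-invariant linear form on $o^\perp$, hence zero. Jensen's inequality gives

$$\int_{\mathcal B_{2\varrho}}e^{-nF(X,u(y))}dX\ge Z_+(\varrho)\,e^{-n(1+\eta+o(1))\Delta|y|^2/4}.$$

For $p=k/K<1/2$, we have $s/\sqrt K=u(y)$ with $|y|^2=4p(1-p)$. Both claims follow by taking $\varrho$, and then $p_0$, small. ∎

### A.8 Proofs of the theorems

*Proof of Theorem 1.* Choose $\varrho$ and $p_0$ as in Lemma 6, with $\delta'=\delta/2$ and $\varrho$ small. On $\mathcal G$, statement (a) holds and $K_-$ is the number of minus signs. Also, on $\mathcal G$ the first term of (1) is bounded and $U/K=-\Psi(r)+O(\varrho)+o(1)$. This gives (b).

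By Lemma 6 and the disjointness of the regions,

$$\mu(\mathcal G,\ K_-=k)\le\frac1S\binom Kkq_+^k,\qquad S=\sum_{j\le p_0K}\binom Kjq_-^j\ge1.$$

Put $x=N/K$, so that $M_\pm=Kq_\pm e^{\pm\delta'x}$. For $k>M_+$,

$$\binom Kkq_+^k\le(eKq_+/k)^k\le e^{(1-\delta'x)k}.$$

Every such integer $k$ is at least $(1+M_-)/2$. For large $x$, the sum over these $k$ is at most $e^{-\delta'x(1+M_-)/4}$.

The lower bound in (c) is trivial if $M_-<1$. Otherwise,

$$\sum_{k\le M_-}\binom Kkq_+^k\le(eKq_+/M_-)^{M_-}=e^{(1+3\delta'x)M_-}.$$

The index $j=\lfloor Kq_-/e\rfloor=\lfloor M_-e^{\delta'x-1}\rfloor$ is eventually at most $p_0K$, and it gives $S\ge(Kq_-/j)^j\ge e^j$. Thus $\mu(\mathcal G,\ K_-\le M_-)\le e^{-xM_-}$ for large $x$.

Finally, add the bound of Lemma 5, noting that $(1+M_-)x\le2N$. All these estimates hold once $K$ and $N/K$ exceed constants depending on $\alpha$ and $\delta$. ∎

*Proof of Theorem 2.* After all units are reversed and relabelled, $\mathcal A$ lies in $\mathcal K_{r/10}$ with $p=1$. Sum (A.13) over the shells and add the outer region. Letting $\varepsilon\to0$ and then $\vartheta\to0$ gives $\limsup N^{-1}\ln\mu(\mathcal A)\le-\Delta_0$.

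For the converse, let $\mathcal G_+$ be the part of $\mathcal G$ with all signs positive. Lemmas 5 and 6 give $\mu(\mathcal G_+)\ge2^{-K-1}$. Apply to every student the orthogonal map

$$\mathbf w\mapsto2(\mathbf w\cdot\mathbf m^*)\mathbf m^*-\mathbf w.$$

It preserves the uniform measure, $Q$, $\|R\|_F$ and the first term of (1). It sends $R$ to $-(R-2Roo^\top)$.

On $\mathcal G_+$ we have $|Ro-o|=O(\varrho)+o(1)$, so for small $\varrho$ the image lies in $\mathcal A$. Only the part $\Psi_4(q)=\Psi(q)-aq^2/2$ contributes to the change of $U$. Consider the matrix $(\Psi_4'(R_{ij}))$ on the segment from $R$ to $R-2Roo^\top$. Its diagonal entries are $\lambda r+O(\varrho)+o(1)$. Its off-diagonal entries are $O(|R_{ij}|^3)$, with absolute row and column sums $O(\varrho)+o(1)$.

Hence $U$ increases by

$$2\lambda r\,o^\top Ro+O(\varrho)+o(1)=\Delta_0+O(\varrho)+o(1).$$

It follows that $\mu(\mathcal A)\ge2^{-K-1}e^{-n(\Delta_0+O(\varrho)+o(1))}$. Letting $\varrho\to0$ completes the proof. ∎

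## References

[1] A. Engel, C. Van den Broeck, *Statistical Mechanics of Learning*, Cambridge University Press, 2001.

[2] H. S. Seung, H. Sompolinsky, N. Tishby, Statistical mechanics of learning from examples, Phys. Rev. A 45 (1992) 6056.

[3] M. Biehl, E. Schlösser, M. Ahr, Phase transitions in soft-committee machines, Europhys. Lett. 44 (1998) 261.

[4] E. Oostwal, M. Straat, M. Biehl, Hidden unit specialization in layered neural networks: ReLU vs. sigmoidal activation, Physica A 564 (2021) 125517; arXiv:1910.07476.

[5] I. Safran, O. Shamir, Spurious local minima are common in two-layer ReLU neural networks, Proc. ICML, 2018.

[6] Y. Arjevani, M. Field, Symmetry & critical points for a model shallow neural network, Physica D 427 (2021) 133014.

[7] J. Huang, B. Loureiro, S. Sarao Mannelli, Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks, arXiv:2604.09412.

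[8] S. Zhou, J. Barbier, S. Goldt, Mesoscopic learning dynamics of extensive-width neural networks, arXiv:2610.23779.

[9] O. Citton, F. Richert, M. Biehl, Phase transition analysis for shallow neural networks with arbitrary activation functions, Physica A (2025).

[10] A. Afanah, B. Rosenow, Continuous specialization transition in the soft committee machine with ReLU activation, arXiv:2603.20010; see also arXiv:2512.16556.

[11] J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk, Statistical physics of deep learning: Optimal learning of a multi-layer perceptron near interpolation, arXiv:2510.24616.

[12] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[13] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335.

[14] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[15] P. Bourgade, L. Erdős, H.-T. Yau, Bulk universality of general β-ensembles with non-convex potential, J. Math. Phys. 53 (2012) 095221.
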